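\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem*{assumptionA}{Assumption A}
\newtheorem*{assumptionM}{Assumption M}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{A Short Convergence Proof for Greedy Conditioning\\ of Gaussian Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Gaussian random variable is observed through greedily selected linear
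measurements, the conditional covariance converges at a rate established by
Winkle, Steinwart, and Haasdonk. We give a short, self-contained proof of this
result. The probabilistic part is a decomposition of the residual into two
independent terms. The greedy part is a single inequality with free weights,
which yields both the bound by Kolmogorov widths and the polynomial rate
$n^{-\alpha}$. We obtain the stated constants, except for the polynomial rate
when both $\alpha<1/5$ and $n\le 3$, where we need an extra factor of at most
two. A correction is unavoidable: for every $\alpha<1/5$ the stated constant
fails at $n=1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian models in regression \cite{RW} and spatial statistics \cite{Stein} are
updated by conditioning on data. If the observed quantity is a function, then
only finitely many measurements of it can be processed. One therefore has to
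decide which measurements to take and to estimate what is lost by ignoring the
others.

For jointly Gaussian random variables $X$ and $Y$ with values in separable
Banach spaces, Steinwart \cite{Steinwart} showed that conditioning on $Y$ is a
limit of finite-dimensional conditionings. Winkle, Steinwart, and Haasdonk
\cite{WSH} made this quantitative. Assuming that $\E(X|Y)=MY$ for a bounded
operator $M$, they proved estimates of the form
\begin{align}\label{eq:intro}
\bigl\Vert \cov(X|Y)-\cov\bigl(X \,|\, f_0'(Y),\dots,f_{n-1}'(Y)\bigr)\bigr\Vert
\le \Vert M\Vert^2 a_n .
\end{align}
Their main result has two parts. By \cite[Theorem 3.7]{WSH}, one can take for
$a_n$ the norm of the posterior covariance of $Y$. By
\cite[Corollary 3.8]{WSH}, this norm is controlled by Kolmogorov widths if the
functionals $f_j'$ come from the weak $P$-greedy algorithm, and it decays at
every polynomial rate that some choice of measurements achieves.

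The proof in \cite{WSH} passes through a structure theory of Gaussian
conditioning. It uses three isomorphic Hilbert spaces, series expansions based
on vector-valued martingale convergence, an auxiliary $\ell^2$-valued Gaussian
random variable, and $\sigma$-algebras enlarged by null sets. After a
compactness argument, the rates are imported from Santin and Haasdonk \cite{SH}
and from DeVore, Petrova, and Wojtaszczyk \cite{DPW}. The latter work sharpens
\cite{BCDDPW} by a determinant estimate for blocks of greedy steps, and reaches
the polynomial rate by an induction. Volumes and determinants also underlie the
entropy bounds of Li and Siegel \cite{LS} and the singular value bounds of
Gilles \cite{Gilles}. The most direct passage from widths to polynomial rates
that we know of is due to Dusson, Marcati, and Penka \cite{DMP}. It is the
closest predecessor of our argument, and we compare the two after
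Theorem~\ref{thm:weights}.

In this work we prove both parts of \eqref{eq:intro} from textbook facts. The
first part needs only the independence of Gaussian residuals from the data, so
none of the constructions listed above is required. For the second part we
apply the inequality of arithmetic and geometric means once, with weights. The
two greedy estimates then differ only in the choice of these weights. No result
of \cite{WSH,Steinwart} and no result on greedy algorithms is used.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:results}
contains the statements. Section~\ref{sec:examples} shows by an example why one
constant in \cite{WSH} has to be corrected. All proofs are collected in
Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

All vector spaces are real. For a Banach space $E$ we write $E'$ for its dual
and $B_E$ for its closed unit ball. The orthogonal projection onto a closed
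subspace $V$ of a Hilbert space is denoted by $\Pi_V$. We work in the setting
of \cite{WSH}.

\begin{assumptionA}
The Banach spaces $E$ and $F$ are separable, and $X:\Omega\to E$ and
$Y:\Omega\to F$ are centered, jointly Gaussian random variables on a
probability space $(\Omega,\mathcal A,\mu)$.
\end{assumptionA}

By Fernique's theorem, $\Vert X\Vert$ and $\Vert Y\Vert$ are square integrable
\cite[Section 2.8]{Bogachev}. The Borel $\sigma$-algebra of a separable Banach
space is generated by its dual. Conditional expectations of Bochner integrable
random variables satisfy the tower property and commute with bounded linear
operators. See \cite[Chapters 1 and 2]{HNVW} for these facts.

For $e\in E$ let $e\otimes e:E'\to E$ be the operator $e'\mapsto e'(e)e$. The
covariance of a centered, square integrable $U:\Omega\to E$ is
$\cov(U):=\E(U\otimes U)$. It is additive over independent centered summands,
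and $\cov(TU)=T\cov(U)T'$ for bounded linear $T$. Since
$e_2'(\cov(U)e_1')=\E(e_1'(U)e_2'(U))$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:norm}
\Vert\cov(U)\Vert_{E'\to E}=\sup_{e'\in B_{E'}}\Vert e'(U)\Vert_{L^2}^2 .
\end{align}
The conditional covariance of $X$ given a random variable $W$ is
\begin{align*}
\cov(X|W):=\E(R\otimes R\,|\,W),\qquad R:=X-\E(X|W).
\end{align*}
If $R$ is independent of $W$, this is almost surely the constant $\cov(R)$.

\subsection{Gaussian Hilbert Spaces}

Let $G$ be the closure of $\{e'(X)+f'(Y): e'\in E',\,f'\in F'\}$ in $L^2(\mu)$.
Centered Gaussian variables remain so under $L^2$-limits. Hence any finitely
many elements of $G$ form a centered Gaussian vector, and two mutually
orthogonal families in $G$ are independent \cite[Chapter 1]{Janson}. For an
arbitrary set $S\subseteq F'$ we put
\begin{align*}
\cC_S:=\sigma\{f'(Y):f'\in S\},\qquad
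G_S:=\overline{\spn}\{f'(Y):f'\in S\}\subseteq G .
\end{align*}
In particular, $\cC_{F'}=\sigma(Y)$.

\subsection{$P$-Greedy}\label{sec:greedy}

Let $\cF$ be a non-empty bounded subset of a Hilbert space $H$, and let
$\gamma\in(0,1]$. Given $f_0,f_1,\ldots\in\cF$, we set $V_0:=\{0\}$ and
\begin{align*}
V_n:=\spn\{f_0,\dots,f_{n-1}\},\qquad p_n:=\sup_{f\in\cF}\dist(f,V_n)^2 .
\end{align*}
The sequence $(f_n)$ is called \emph{weakly greedy} if
$\dist(f_n,V_n)^2\ge\gamma^2p_n$ for all $n\ge0$. The Kolmogorov widths of
$\cF$ are
\begin{align*}
d_m:=d_m(\cF):=\inf_{\dim V\le m}\ \sup_{f\in\cF}\dist(f,V),\qquad m\ge 0,
\end{align*}
where $V$ runs through subspaces of $H$. Note that
$d_0^2=p_0\ge p_1\ge\cdots$.

Under Assumption A, consider the kernel $k_Y(f_1',f_2'):=\E(f_1'(Y)f_2'(Y))$ on
$B_{F'}$ and its reproducing kernel Hilbert space $H_Y$. The \emph{weak
$P$-greedy algorithm} selects $f_0',f_1',\ldots\in B_{F'}$ such that
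$(k_Y(\cdot,f_n'))$ is weakly greedy for $\{k_Y(\cdot,f'):f'\in B_{F'}\}$, see
\cite{SH,WSH}. The map $k_Y(\cdot,f')\mapsto f'(Y)$ preserves inner products,
so it extends to an isometric isomorphism $H_Y\to G_{F'}$. Neither the
selection rule nor the widths change if we take instead
\begin{align}\label{eq:F}
H=G_{F'},\qquad \cF=\{f'(Y):f'\in B_{F'}\},\qquad f_n=f_n'(Y).
\end{align}

\section{Main Results}\label{sec:results}

We begin with the transfer of the error from $Y$ to $X$, for which we need the
second assumption of \cite{WSH}.

\begin{assumptionM}
There is a bounded linear operator $M:F\to E$ with $\E(X|Y)=MY$ almost surely.
\end{assumptionM}

\begin{theorem}\label{thm:transfer}
Let Assumptions A and M hold, let $F_n'\subseteq F'$ be an arbitrary set, and
put $Y_n:=\E(Y|\cC_{F_n'})$. Then
\begin{align}\label{eq:identity}
\cov(X|Y_n)-\cov(X|Y)=M\bigl(\cov(Y)-\cov(Y_n)\bigr)M',
\end{align}
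and consequently
\begin{align*}
\Vert\cov(X|Y)-\cov(X|Y_n)\Vert_{E'\to E}
\le\Vert M\Vert^2\,\Vert\cov(Y)-\cov(Y_n)\Vert_{F'\to F}.
\end{align*}
Moreover,
\begin{align}\label{eq:power}
\Vert\cov(Y)-\cov(Y_n)\Vert_{F'\to F}
=\sup_{f'\in B_{F'}}\dist\bigl(f'(Y),G_{F_n'}\bigr)^2 .
\end{align}
\end{theorem}

The inequality is \cite[Theorem 3.7]{WSH}. Identity \eqref{eq:identity} is
implicit in the proof given there, and \eqref{eq:power} corresponds to the last
assertion of \cite[Theorem 3.2]{WSH}.

For greedy measurements the right-hand side of \eqref{eq:power} is $p_n$. The
next theorem is all that we need to know about these numbers.

\begin{theorem}\label{thm:weights}
For every weakly greedy sequence in a bounded subset $\cF$ of a Hilbert space,
every $n\ge0$, and all $c_0,\dots,c_n\ge0$, we have
\begin{align}\label{eq:weights}
\gamma^{2n}\prod_{j=0}^n (c_0+\dots+c_j)\,p_j
\le\Bigl(\sum_{m=0}^n c_m d_m^2\Bigr)^{n+1}.
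\end{align}
\end{theorem}

The proof draws on several known ideas. Expressing the product of the greedy
residuals as a determinant and estimating it by arithmetic means goes back to
\cite[Lemma 2.1]{DPW}, where one width is used at a time. In
\cite[Lemmas 4.2 and 4.3]{DMP}, this determinant is combined with the
Eckart--Young theorem \cite{EY} for all widths at once, and we start in the
same way. The authors of \cite{DMP} then convert the tail sums of the spectrum
into bounds for individual singular values and multiply these. This gives the
polynomial rate with the same power of $\gamma$ as below, under a decay
hypothesis that includes $d_0$. We omit the conversion and simply add the tail
sums with weights. Inserting weights into a geometric mean is the device of
P\'olya's proof of Carleman's inequality \cite[Section 9.12]{HLP}. Here it
removes the hypothesis on $d_0$, and it lets one inequality deliver both parts
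of the following corollary.

\begin{corollary}\label{cor:rates}
In Theorem~\ref{thm:transfer}, let $F_n'=\{f_0',\dots,f_{n-1}'\}$ be selected
by the weak $P$-greedy algorithm, and write
$\Delta_n:=\Vert\cov(X|Y)-\cov(X|Y_n)\Vert_{E'\to E}$.
\begin{enumerate}[label=\roman*)]
\item If $\Vert\cov(Y)\Vert_{F'\to F}\le1$, then for all $n\ge2$
\begin{align*}
\Delta_n\le 2\,\Vert M\Vert^2\gamma^{-2}\min_{1\le m<n}d_m(\cF)^{2(n-m)/n}.
\end{align*}
\item Let $C,\alpha>0$. Suppose that for every $m\ge1$ there is a set
$S_m\subseteq F'$ of $m$ functionals such that $Y_m^\star:=\E(Y|\cC_{S_m})$
satisfies $\Vert\cov(Y)-\cov(Y_m^\star)\Vert_{F'\to F}\le Cm^{-\alpha}$. Then,
for $n\ge1$,
\begin{align}\label{eq:rate}
\Delta_n\le\Vert M\Vert^2\,2^{5\alpha+1}\gamma^{-2}Cn^{-\alpha}
\end{align}
whenever $n\ge4$ or $\alpha\ge1/5$. In the remaining cases \eqref{eq:rate}
holds with $2^{5\alpha+2}$ in place of $2^{5\alpha+1}$.
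\end{enumerate}
\end{corollary}

\begin{remark}
Corollary~\ref{cor:rates} is \cite[Corollary 3.8]{WSH}, except that
\eqref{eq:rate} is asserted there for all $n$ and $\alpha$. By
Example~\ref{ex:two}, the assertion for all $n$ is true precisely when
$\alpha\ge1/5$. The constant in \cite{WSH} is taken from
\cite[Corollary 3.3(ii)]{DPW}, which concerns distances rather than their
squares. Applying that result with exponent $\alpha/2$ and squaring gives
$2^{5\alpha+2}\gamma^{-4}$. Thus part ii) is in every case at least as strong
as what the original argument provides.
\end{remark}

\section{Examples}\label{sec:examples}

Greedy errors can exceed the widths by a factor of order $2^n$, see
\cite{BCDDPW}. The simplest instance of this effect, two almost parallel
vectors, already determines the threshold $1/5$.

\begin{example}\label{ex:two}
Let $E=F=\R^2$ carry the maximum norm, let $\xi,\eta$ be independent standard
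normal variables, and let $a,b>0$ satisfy $a^2+b^2=1$. We consider
\begin{align*}
X=Y=(a\xi+b\eta,\ a\xi-b\eta),\qquad M=\mathrm{Id}.
\end{align*}
By convexity, the suprema in \eqref{eq:norm} and \eqref{eq:power} are attained
at coordinate functionals. In particular $\Vert\cov(Y)\Vert=1$.

The average of the two coordinates is $a\xi$, and measuring it leaves the error
$b^2$ in \eqref{eq:power}. Any set of functionals containing both coordinates
leaves the error $0$. So the hypothesis of Corollary~\ref{cor:rates}~ii) holds
with $C=b^2$ for every $\alpha>0$.

The $P$-greedy algorithm with $\gamma=1$ may start with the first coordinate.
Both coordinates have variance $1$ and their covariance is $a^2-b^2$, so
\eqref{eq:identity} and \eqref{eq:power} give
\begin{align*}
\Delta_1=1-(a^2-b^2)^2=4a^2C .
\end{align*}
If $\alpha<1/5$, then $2^{5\alpha+1}<4$, and \eqref{eq:rate} fails at $n=1$
once $a$ is close enough to $1$.
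\end{example}

\section{Proofs}\label{sec:proofs}

We start with the classical fact that Gaussian residuals are independent of the
data, compare \cite[Chapter 9]{Janson}, and include its proof.

\begin{lemma}\label{lem:residual}
Let Assumption A hold, let $S\subseteq F'$, and let $U$ be either $X$ or $Y$.
Then $R:=U-\E(U|\cC_S)$ is independent of $\cC_S$, and for every continuous
linear functional $u'$ we have $u'(R)=u'(U)-\Pi_{G_S}u'(U)$ almost surely.
\end{lemma}

\begin{proof}
The variables $r(u'):=u'(U)-\Pi_{G_S}u'(U)$ lie in $G$ and are orthogonal to
$G_S$. Hence the family $(r(u'))_{u'}$ is independent of $\cC_S$, and in
particular $\E(r(u')|\cC_S)=0$. As $\Pi_{G_S}u'(U)$ is an $L^2$-limit of
$\cC_S$-measurable functions, it follows that
$\E(u'(U)|\cC_S)=\Pi_{G_S}u'(U)$, that is, $u'(R)=r(u')$ almost surely. Thus
any finitely many of the $u'(R)$ are jointly independent of $\cC_S$. Since the
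$u'(R)$ generate $\sigma(R)$, the same holds for $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Write $\cC:=\cC_{F_n'}$, so that $\sigma(Y_n)\subseteq\cC\subseteq\sigma(Y)$.
The tower property gives $\E(X|\cC)=\E(MY|\cC)=MY_n$, and then also
$\E(X|Y_n)=MY_n$. By Lemma~\ref{lem:residual} with $S=F'$, the residual $X-MY$
is independent of $Y$. By the same lemma with $S=F_n'$, each of $X-MY_n$ and
$Y-Y_n$ is independent of $Y_n$. Hence $\cov(X|Y)=\cov(X-MY)$ and
$\cov(X|Y_n)=\cov(X-MY_n)$, and both decompositions
\begin{align*}
X-MY_n=(X-MY)+M(Y-Y_n),\qquad Y=Y_n+(Y-Y_n)
\end{align*}
have independent centered summands. Taking covariances, we obtain
\begin{align*}
\cov(X|Y_n)&=\cov(X|Y)+M\cov(Y-Y_n)M',\\
\cov(Y)&=\cov(Y_n)+\cov(Y-Y_n).
\end{align*}
This proves \eqref{eq:identity}, and the inequality follows from
$\Vert M'\Vert=\Vert M\Vert$. Finally, Lemma~\ref{lem:residual} gives
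$\Vert f'(Y-Y_n)\Vert_{L^2}=\dist(f'(Y),G_{F_n'})$, so \eqref{eq:power} is
\eqref{eq:norm} applied to $Y-Y_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
We may assume $p_n>0$. Put $g_j:=f_j$ for $j<n$, and let
$g_n\in\cF\setminus V_n$ be arbitrary. These $n+1$ vectors are linearly
independent. On their span, the operator
$K:=\sum_{i=0}^n\langle\cdot,g_i\rangle g_i$ has eigenvalues
$\lambda_0\ge\dots\ge\lambda_n>0$ with orthonormal eigenvectors
$u_0,\dots,u_n$. In the Gram--Schmidt basis of $g_0,\dots,g_n$ its matrix is
$TT^\top$, where $T$ is triangular with diagonal entries $\dist(g_j,V_j)$. The
greedy rule therefore gives
\begin{align}\label{eq:det}
\lambda_0\cdots\lambda_n=\prod_{j=0}^n\dist(g_j,V_j)^2
\ge\gamma^{2n}p_0\cdots p_{n-1}\dist(g_n,V_n)^2 .
\end{align}

Next let $0\le m\le n$ and $\dim V\le m$. The numbers
$t_j:=\Vert\Pi_Vu_j\Vert^2$ lie in $[0,1]$, and their sum is at most $m$ by
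Bessel's inequality. Since the $\lambda_j$ decrease, this implies
$\sum_j\lambda_jt_j\le\sum_{j<m}\lambda_j$. Computing the trace of
$(\mathrm{Id}-\Pi_V)K$ in two ways, we find the Eckart--Young bound
\begin{align*}
\sum_{i=0}^n\dist(g_i,V)^2=\sum_{j=0}^n\lambda_j(1-t_j)
\ge\lambda_m+\dots+\lambda_n .
\end{align*}
The infimum over $V$ yields $\lambda_m+\dots+\lambda_n\le(n+1)d_m^2$.

With $w_j:=c_0+\dots+c_j$, the inequality of arithmetic and geometric means now
shows
\begin{align*}
\Bigl(\prod_{j=0}^nw_j\lambda_j\Bigr)^{\frac1{n+1}}
\le\frac1{n+1}\sum_{j=0}^nw_j\lambda_j
=\sum_{m=0}^nc_m\frac{\lambda_m+\dots+\lambda_n}{n+1}
\le\sum_{m=0}^nc_md_m^2 .
\end{align*}
Inserting \eqref{eq:det} and taking the supremum over $g_n$ gives
\eqref{eq:weights}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We use the description \eqref{eq:F}. By Theorem~\ref{thm:transfer} we have
$\Delta_n\le\Vert M\Vert^2p_n$, so it suffices to estimate $p_n$. By
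\eqref{eq:norm} we have $d_0^2=p_0=\Vert\cov(Y)\Vert$, and we may assume that
this number is positive.

\emph{i).} Fix $1\le m<n$ and $t>d_m^2$. We apply \eqref{eq:weights} with $n-1$
in place of $n$, with $c_0=t$, $c_m=1$, and all other weights zero. Since
$p_j\ge p_n$ for $j\le n$, $\gamma\le1$, and $d_0\le1$, we get
\begin{align*}
\gamma^{2n}\,t^m p_n^n\le(td_0^2+d_m^2)^n\le(2t)^n .
\end{align*}
Thus $p_n\le2\gamma^{-2}t^{(n-m)/n}$, and we let $t$ decrease to $d_m^2$.

\emph{ii).} As $\dim G_{S_m}\le m$, the hypothesis and \eqref{eq:power} for the
set $S_m$ give $d_m^2\le Cm^{-\alpha}$ for $m\ge1$. Given $c_1>0$ and
$c_2,\dots,c_n\ge0$, we put $s:=C\sum_{m=1}^nc_mm^{-\alpha}$ and choose
$c_0:=s/(np_0)$. Then \eqref{eq:weights} implies
\begin{align*}
\gamma^{2n}\,\frac sn\,p_n^n\prod_{j=1}^n(c_1+\dots+c_j)
\le\Bigl(\frac sn+s\Bigr)^{n+1}.
\end{align*}
With $\kappa_n:=(1+1/n)(n+1)^{1/n}$, this reads
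\begin{align}\label{eq:general}
\gamma^2p_n\le\kappa_n\,s\,\prod_{j=1}^n(c_1+\dots+c_j)^{-1/n}.
\end{align}
Now take $\theta:=\alpha+1/2$ and
$c_m:=m^\theta-(m-1)^\theta=\theta\int_{m-1}^m x^{\alpha-1/2}\,\mathrm dx$. Then
$s\le C\theta\int_0^nx^{-1/2}\,\mathrm dx=C(1+2\alpha)\sqrt n$, while the
product in \eqref{eq:general} equals $(n!)^{-\theta/n}\le(\eu/n)^\theta$. This
gives the polynomial rate
\begin{align}\label{eq:large}
\gamma^2p_n\le\kappa_n(1+2\alpha)\,\eu^{\alpha+1/2}\,Cn^{-\alpha},
\qquad n\ge1 .
\end{align}

It remains to match the constant in \eqref{eq:rate}, that is, to show
$\gamma^2p_n\le2C(32/n)^\alpha$. Both factors of $\kappa_n$ decrease in $n$, and
\begin{align*}
\kappa_1=4,\qquad\kappa_2<3,\qquad\kappa_4<2,\qquad
\kappa_{32}<1.2<2/\sqrt{\eu}.
\end{align*}
For $n\ge32$ the claim follows from \eqref{eq:large}, because
$(1+2\alpha)\eu^\alpha\le\eu^{3\alpha}\le32^\alpha$. For $n<32$ we use
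\eqref{eq:general} with $c_1=1$ and $c_2=\dots=c_n=0$, which gives
$\gamma^2p_n\le\kappa_nC$. This proves the claim for $4\le n<32$, and up to a
factor $2$ for $n\le3$. Finally, if $n\le3$ and $\alpha\ge1/5$, then
$2(32/n)^\alpha\ge4n^{-1/5}\ge\kappa_n$, since $4n^{-1/5}$ equals $4$ for $n=1$
and exceeds $3$ for $n=2,3$.
\end{proof}

\end{document}
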